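# Universal relaxation parameters for matrix splitting methods for uniquely solvable absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for relaxed splitting methods for the absolute value equations (AVEs) $Ax-B|x|=b$ usually require a condition such as $\|A^{-1}B\|<1$. We show that unique solvability for every $b$ suffices if the scalar parameters may vary with the step. There is one sequence of parameters for which a three-step relaxation of every splitting converges for every such equation, in every dimension and from all initial vectors. Any prescribed rate $\exp(-o(k))$ can be attained, but no single sequence gives linear convergence in all cases. For given $A$, $B$ and splitting, periodic parameters give global linear convergence. For the two-parameter relaxed-based Picard method, one sequence of parameters in $(0,3)$ gives convergence for every such equation from almost all initial vectors. These are existence results in exact arithmetic, without bounds on the periods or constants.

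**Keywords** Absolute value equations · Matrix splitting · Relaxed-based Picard method · Variable parameters · Global convergence

**Mathematics Subject Classification** 65F10 · 65H10 · 90C33

## 1 Introduction

We consider the absolute value equations (AVEs)

$$Ax-B|x|=b,\tag{1}$$

with $A,B\in R^{n\times n}$ and $b\in R^n$. The pair $(A,B)$ is called *regular* if (1) has exactly one solution $x^*$ for every $b$. Characterizations of regular pairs can be found in Wu and Shen (2021) and Hladík et al. (2024). Every linear complementarity problem (LCP) with a P-matrix leads to such a pair.

Song and Song (2023) combined a splitting $A=Q-R$ with a relaxation of the variable $y=|x|$. Their framework contains the Newton-based matrix splitting (NMS) method (Zhou et al. 2021) and a two-parameter relaxed-based Picard (RP) method. The latter contains the Picard method (Rohn et al. 2014), the SOR-like method (Ke and Ma 2017) and the fixed point iteration (FPI) (Ke 2020). They ended by asking how the splitting and the parameters should be chosen.

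The hypotheses of their Theorems 4 and 5 imply $\|A^{-1}B\|<1$. For $B=I$, the later analysis of optimal parameters by Liu et al. (2024) uses the same condition. The Douglas–Rachford method allows equality (Chen et al. 2023), and Wang and Xia (2026) treat monotone equations. General regular pairs can be handled by pivoting or path following (Cottle et al. 1992; Fujisawa and Kuh 1972), but those methods inspect the iterate and change the linear system accordingly.

We prove that one fixed splitting and scalar parameters chosen in advance are enough.

1. For a three-step relaxation of the NMS method, one parameter sequence gives convergence for all $n$, all regular pairs, all splittings, all $b$ and all initial vectors (Theorem 8).
2. For any given splitting, $(A,B)$ is regular if and only if some periodic parameters make this method converge globally and linearly for all $b$ (Corollary 7).
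3. For the RP method itself, one parameter sequence gives convergence for all $n$, all regular pairs, all $b$ and almost all initial vectors (Theorem 12).

The closest earlier results known to us concern semi-iterative methods for linear systems (Niethammer and Varga 1983; Eiermann et al. 1985) and their local extension to differentiable equations (Gutknecht et al. 1986). Here the convergence is global, and the equation need not be differentiable at the solution.

The proofs borrow several ideas. These are the Newton path for piecewise linear equations (Katzenelson 1965), density by duality as used by Cybenko (1989), reversible computation with few registers (Bennett 1973; Ben-Or and Cleve 1992), and the use of Lie brackets to steer a family of systems (Li and Khaneja 2009).

Section 2 contains auxiliary results, and Sect. 3 defines the methods. Convergence is proved in Sect. 4. Section 5 gives examples that limit possible improvements, and Sect. 6 concludes.

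## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letter $D$ denotes a diagonal matrix with entries in $[-1,1]$, and $S$ a diagonal matrix with diagonal entries $\pm1$. Measure on a Euclidean space is Lebesgue measure.

**Lemma 1** (Wu and Shen 2021; see Hladík et al. 2024, Theorem 7 and Corollary 4) *The pair $(A,B)$ is regular if and only if $A-BD$ is nonsingular for all $D$. This holds if and only if the numbers $\det(A-BS)$ are all positive or all negative.*

For a splitting $A=Q-R$ with $Q$ nonsingular, put

$$U=Q^{-1}A,\qquad V=Q^{-1}B,\qquad F(x)=Q^{-1}(Ax-B|x|-b).$$

For a positive integer $j$, let

$$\Sigma_j=\{\lambda\in\mathbb C:\ 1/j\le|\lambda|\le j,\ \text{and either }\operatorname{Im}\lambda=0\text{ or }|\operatorname{Im}\lambda|\ge1/j\}.$$

Let $\mathcal K_j$ consist of the pairs $(U,V)$ of order $n\le j$ such that every $U-VD$ has its singular values in $[1/j,j]$ and every $U-VS$ has its eigenvalues in $\Sigma_j$.

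The sets $\mathcal K_j$ are compact and increase with $j$. By Lemma 1, their union is the set of all regular pairs. Since $|x|-|z|=D(x-z)$ for some $D$, on $\mathcal K_j$ we have

$$j^{-1}\|x-z\|\le\|F(x)-F(z)\|\le j\|x-z\|.\tag{2}$$

**Lemma 2** *For every $j$ and $\varepsilon>0$ there is a real polynomial $\pi$ such that $\|\pi(G)-G^{-1}\|\le\varepsilon$ for all $G=U-VS$ with $(U,V)\in\mathcal K_j$.*

*Proof* The set $\Sigma_j$ is a union of four disjoint compact convex sets. For small $\delta$, their closed $\delta$-neighbourhoods are disjoint and omit $0$, and their union has connected complement. By Runge's theorem, $1/\lambda$ is a uniform limit of polynomials on this union. Symmetry about the real axis allows real coefficients. The resolvents of the matrices $G$ are uniformly bounded on the boundary of the union, by compactness. Cauchy's integral formula gives the assertion. □

We also need the damped Newton method, as a tool in the proofs. Let $L$ be a Euclidean space with a finite set of affine hyperplanes. The components of the complement of their union are called *cells*. Let $f:L\to L$ be a bijection that fixes $0$, is affine on every cell, and satisfies the bounds (2).

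Write $f_P$ for the affine bijection that agrees with $f$ on the cell $P$. For an integer $l\ge2$ and $h=1/l$, define

$$N_h(z)=(1-h)z+hf_P^{-1}(0)\quad(z\in P),\qquad z_{k+1}=N_h(z_k).$$

As long as the iterates lie in cells,

$$\|z_{k+1}-z_k\|\le jh\|f(z_k)\|,\qquad \|f(z_k)\|\le\exp(j^2kh)\|f(z_0)\|.\tag{3}$$

**Lemma 3**

(i) *For almost every $z_0$, the iterates lie in cells for all $l$ and $k$, and $f(z_{tl})\to\exp(-t)f(z_0)$ as $l\to\infty$ for every positive integer $t$.*

(ii) *Let $L=R^n$, $n\le j$, with one hyperplane orthogonal to each coordinate axis. Given a positive integer $t$ and $r,\eta>0$, there are $l$ and $\varrho>0$, depending only on $j,t,r,\eta$, with the following property. For all $z_0$ with $\|f(z_0)\|\le r$, outside a set of measure at most $\eta$, the points $z_0,\dots,z_{tl}$ have distance at least $\varrho$ from all hyperplanes and*

$$\|f(z_k)-(1-h)^kf(z_0)\|\le\eta\qquad(0\le k\le tl).$$

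*Proof* Fix $t$ and $r$, and consider points with $\|f(z_0)\|\le r$. We first estimate two exceptional sets.

If the cells containing $z_0,\dots,z_{k-1}$ are prescribed, then $z_k$ equals $(1-h)^kz_0$ plus a constant. Hence, for fixed $l$, the starting points for which one of $z_0,\dots,z_{tl}$ is within $\varrho$ of a hyperplane lie in finitely many slabs. They have measure $O(\varrho)$. In particular, almost every orbit stays in the cells.

Call $z_0$ *$\delta$-bad* if some point of the path

$$\zeta(s)=f^{-1}(sf(z_0)),\qquad 4^{-t}\le s\le1,$$

is within $\delta$ of two distinct hyperplanes. The path is $jr$-Lipschitz and lies in the ball of radius $jr$. Thus, for a $\delta$-bad point, $\zeta(s)$ is within $2\delta$ of two hyperplanes for some $s$ in a fixed grid of $O(1/\delta)$ values. The points of the ball with this property have measure $O(\delta^2)$ as $\delta\to0$. For fixed $s$, the map $\zeta(s)\mapsto z_0$ is $4^tj^2$-Lipschitz. Therefore the $\delta$-bad points have measure $O(\delta)$.

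In case (ii), the constants in these two estimates depend only on $j,t,r$ and, for the first, on $l$.

Now let $z_0$ be a point that is not $\delta$-bad and whose orbit stays in the cells. By (3), each of the first $tl$ steps has length at most $\sigma h$, where $\sigma=jr\exp(j^2t)$. Call a step a *crossing* if it changes the cell. The vector $f(z_{k+1})-(1-h)f(z_k)$ has norm at most $2j\sigma h$ at a crossing, and vanishes otherwise. Hence

$$\|f(z_k)-(1-h)^kf(z_0)\|\le2j\sigma h\,c_k,\tag{4}$$

where $c_k$ counts the crossings among the first $k$ steps.

Put $J=\lceil4\sigma t/\delta\rceil+2$, and let $h$ satisfy $2j^2\sigma hJ\le\delta/2$. We claim that $c_{tl}<J$. Otherwise, let the first $J$ crossings start at $z_{k_1},\dots,z_{k_J}$. Since $(1-h)^{tl}\ge4^{-t}$, (4) shows that these points are within $\delta/2$ of the path. So at most one hyperplane is within $\delta/2$ of $z_{k_i}$. As $\sigma h\le\delta/4$, the $i$th crossing passes through exactly one hyperplane $H_i$, which is within $\delta/4$ of $z_{k_i}$.

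Suppose this crossing leads from $P$ to $P'$. The maps $f_P$ and $f_{P'}$ agree on $H_i$. Since $f$ is injective near the crossing point, they map the open side of $H_i$ containing $P'$ onto the same half-space. The point $f_P^{-1}(0)$ lies on that side, because the step towards it crosses $H_i$. Hence $f_{P'}^{-1}(0)$ lies there too. Steps starting in $P'$ therefore cannot cross $H_i$, and $H_{i+1}\ne H_i$.

It follows that $\|z_{k_{i+1}}-z_{k_i}\|\ge\delta/4$. The total length of the steps is at most $\sigma t<(J-1)\delta/4$, a contradiction.

Thus the right side of (4) is at most $2j\sigma Jh$. Almost every point fails to be $\delta$-bad for some $\delta>0$, which proves (i). For (ii), choose first $\delta$, then $l$, and then $\varrho$. □

## 3 Relaxed splitting methods with variable parameters

The NMS method is

$$x^{k+1}=Q^{-1}(Rx^k+B|x^k|+b)=x^k-F(x^k).$$

Combining its output with the last three iterates gives the *three-step relaxed splitting (TRS) method*

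$$x^{k+1}=x^k-\alpha_kF(x^k)+\beta_k(x^k-x^{k-1})+\gamma_k(x^{k-1}-x^{k-2}).\tag{5}$$

The parameters are real numbers, and $x^0,x^{-1},x^{-2}$ are arbitrary. Each step needs one solve with the fixed matrix $Q$. For a regular pair we write

$$e_k=\max_{0\le i\le2}\|x^{k-i}-x^*\|.$$

The RP method of Song and Song (2023), with variable parameters, is

$$\begin{cases}x^{k+1}=(1-\omega_k)x^k+\omega_kA^{-1}(By^k+b),\\ y^{k+1}=(1-\tau_k)y^k+\tau_k|x^{k+1}|.\end{cases}\tag{6}$$

For nonzero $\omega_k$ and $k\ge1$, elimination of $y^k$ turns (6) into (5) with

$$Q=A,\qquad\alpha_k=\omega_k\tau_{k-1},\qquad\beta_k=\frac{\omega_k(1-\omega_{k-1})(1-\tau_{k-1})}{\omega_{k-1}},\qquad\gamma_k=0.$$

Thus the RP method is a two-step case of (5). The FPI method, for which $\omega_k=1$, is a one-step case.

## 4 Convergence analysis

We begin with the TRS method. Fix $j$. By passing to $(\operatorname{diag}(U,I),\operatorname{diag}(V,0))$ and padding vectors with zeros, we may assume $n=j$ until the end of the proof of Theorem 6.

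To treat all right-hand sides at once, we allow the solution to have infinite components. For $s\in[-\infty,\infty]^n$ and $u\in R^n$, set

$$\varphi_s(u)_i=\begin{cases}|s_i+u_i|-|s_i|,&s_i\in R,\\ \pm u_i,&s_i=\pm\infty.\end{cases}$$

The data $d=(U,V,s)$ with $(U,V)\in\mathcal K_j$ form a compact metrizable space $\Delta$. The map

$$F_d(u)=Uu-V\varphi_s(u)$$

is jointly continuous in $(d,u)$, vanishes at $u=0$ and satisfies (2). For $s=x^*$ it equals $F(x^*+u)$.

For a map $g:\Delta\times R^n\to R^n$, define

$$(\Phi g)(d,u)=F_d(u+g(d,u)).$$

Let $W$ be the smallest linear space of continuous maps that is closed under $\Phi$. Its elements are the corrections obtainable from residual evaluations and linear combinations with fixed coefficients. The first lemma shows that they approximate the exact correction $-u$.

**Lemma 4** *Let $\Theta=\Delta\times\{u:\|u\|\le1\}$. For every $\varepsilon>0$ there is $g\in W$ with $\|u+g(d,u)\|\le\varepsilon$ on $\Theta$.*

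*Proof* We regard $u$ as a function of $\theta=(d,u)\in\Theta$. By the Riesz representation theorem, every bounded linear functional on $C(\Theta,R^n)$ is continuous in the norm of $L^1(\mu;R^n)$ for some finite positive Borel measure $\mu$. By the Hahn–Banach theorem, it suffices to fix such a $\mu$ and prove that $u$ belongs to the closure $W_\mu$ of $W$ in $L^1(\mu;R^n)$. By (2), $W_\mu$ is closed under $\Phi$.

*An invariant subspace.* Put $L_\theta=\{g(\theta):g\in W\}$. Then $F_d$ maps $u+L_\theta$ into $L_\theta$. The image is open by invariance of domain and closed by (2), so it is all of $L_\theta$. The only zero of $F_d$ is $0$. Hence $u\in L_\theta$, and $F_d$ restricts to a bijection $f_\theta$ of $L_\theta$. When $L_\theta=\{0\}$, the assertions below about this $\theta$ are trivial.

In $L_\theta$ take the hyperplanes $\{z:z_i=-s_i\}$, for those $i$ such that $s_i$ is finite and the $i$th coordinate does not vanish identically on $L_\theta$. Put

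$$G(\theta,z)=U-V\operatorname{diag}(\operatorname{sign}(s+z)),\qquad\operatorname{sign}0=1.$$

On the cell containing $z$, the map $f_\theta$ is affine, and its linear part is the restriction of $G(\theta,z)$. In particular, this matrix maps $L_\theta$ onto itself, and the damped Newton map of $f_\theta$ is

$$N_h(z)=z-hG(\theta,z)^{-1}F_d(z).\tag{7}$$

*A generic starting point.* Let $g_1,g_2,\dots$ be dense in the unit ball of $W$, for the supremum norm on $\Theta$. Let $\xi_i$ be independent and uniform on $[-1,1]$, and put

$$z_0(\theta)=u+\sum_{i\ge1}2^{-i}\xi_ig_i(\theta).$$

For each $\theta$, the vectors $g_i(\theta)$ span $L_\theta$. Thus $z_0(\theta)$ has a density on $L_\theta$ and almost surely satisfies the conclusion of Lemma 3(i) for $f_\theta$.

This event is jointly Borel in $(\theta,\xi)$. Indeed, (7) is Borel, and the set of $\theta$ for which a given coordinate vanishes on $L_\theta$ is closed. By Fubini's theorem, we can fix $\xi$ so that the conclusion holds for $\mu$-almost every $\theta$. The function $z_0$ is bounded, and $z_0-u\in W_\mu$.

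*Newton steps stay in $W_\mu$.* Suppose $g\in W_\mu$ and $z=u+g$ lies in a cell for almost every $\theta$. Write $G=G(\theta,z(\theta))$. Every $p\in W_\mu$ takes values in $L_\theta$ almost everywhere, being an almost everywhere limit of elements of $W$. Therefore

$$\frac{\Phi(g+\eta p)-\Phi g}{\eta}\longrightarrow Gp\qquad(\eta\to0)$$

almost everywhere. The quotients are bounded by $j\|p\|$, so $Gp\in W_\mu$.

It follows that $\pi(G)\Phi g\in W_\mu$ for every real polynomial $\pi$. Lemma 2 gives $G^{-1}\Phi g\in W_\mu$, and (7) gives $N_h(z)-u\in W_\mu$.

By induction, $z_{tl}-u\in W_\mu$ for all $t$ and $l$. Letting $l\to\infty$ and using (3), Lemma 3(i) and dominated convergence, we obtain

$$F_d^{-1}\big(\exp(-t)F_d(z_0)\big)-u\in W_\mu.$$

As $t\to\infty$, these functions converge uniformly to $-u$. □

An element of $W$ may involve many intermediate vectors. We next show that the three vectors stored by (5) suffice.

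In terms of the errors $u_1,u_2,u_3$ of the last three iterates, a TRS step is

$$(u_1,u_2,u_3)\mapsto\big(a_1u_1+a_2u_2+a_3u_3-\alpha F_d(u_1),\,u_1,\,u_2\big),\tag{8}$$

where the real coefficients are subject only to $a_1+a_2+a_3=1$.

Call a map *available* if it is a limit of finite compositions of such steps, uniformly on compact subsets of $\Delta\times R^{3n}$. The coefficients must be independent of the data and the state. Compositions and locally uniform limits of available maps are available. We use the coordinates

$$u=u_1,\qquad p=u_2-u_1,\qquad q=u_3-u_1.$$

**Lemma 5** *For every $g\in W$, the map $(u,p,q)\mapsto(u+g(d,u),0,0)$ is available.*

*Proof* Taking $(a_1,a_2,a_3)=(0,0,1)$ and $\alpha=0$ in (8) gives a cyclic shift, whose square is its inverse. We can therefore replace any one of $u_1,u_2,u_3$ by an affine combination of all three. This makes the following operations available, with the other coordinates unchanged:

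(a) replacing $p$ or $q$ by a linear combination of $p$ and $q$, and hence also exchanging them;

(b) $u\leftarrow u+ap$ for any real $a$;

(c) $q\leftarrow q+aF_d(u)$ for any real $a$.

For (b), replacing $u_1$ by $u_1+ap$ gives $(u+ap,(1-a)p,q-ap)$. If $a\ne1$, operation (a) restores $p$ and $q$. For $a=1$, use $a=1/2$ twice. For (c), use (8) with $(a_1,a_2,a_3)=(0,0,1)$ and undo the shift.

Let $W'$ be the set of continuous $g$ such that $p\leftarrow p+ag(d,u)$ is available for all real $a$. It is a linear space. For $g\in W'$ and $\eta>0$, perform in order

$$p\leftarrow\eta p,\qquad p\leftarrow p+g(d,u),\qquad u\leftarrow u+p,\qquad q\leftarrow q+aF_d(u),$$

$$u\leftarrow u-p,\qquad p\leftarrow p-g(d,u),\qquad p\leftarrow p/\eta.$$

The composition is

$$(u,p,q)\mapsto\big(u,\ p,\ q+aF_d(u+g(d,u)+\eta p)\big).$$

Letting $\eta\to0$ and exchanging the roles of $p$ and $q$ shows that $\Phi g\in W'$. Hence $W\subset W'$.

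Finally, for $g\in W$, set $p=q=0$, add $g(d,u)$ to $p$, add $p$ to $u$, and set $p=0$ again. □

**Theorem 6** *For every $j$ there is a finite list of rational triples $(\alpha_k,\beta_k,\gamma_k)$, $0\le k<m_j$, such that the TRS method (5) satisfies*

$$e_{m_j}\le\tfrac12e_0$$

*whenever $(Q^{-1}A,Q^{-1}B)\in\mathcal K_j$, for all $b$ and all initial vectors.*

*Proof* Take $g$ from Lemma 4 with $\varepsilon=1/4$. The map of Lemma 5 sends each state with $\max_i\|u_i\|\le1$ to one with $\max_i\|u_i\|\le1/4$. Approximate it within $1/8$ by finitely many TRS steps, uniformly over these states and $d\in\Delta$. By compactness, the coefficients can be made rational at a further cost of $1/8$. Thus $e_0\le1$ implies $e_{m_j}\le1/2$.

Multiplying $b$ and the initial vectors by a positive number multiplies $x^*$ and all iterates by that number. The general inequality follows. □

**Corollary 7** *Fix $A$, $B$ and any splitting $A=Q-R$. The following are equivalent.*

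(i) *The pair $(A,B)$ is regular.*

(ii) *There are periodic parameters such that, for each $b$, the AVEs (1) have a solution to which the TRS method converges R-linearly from all initial vectors.*

*Proof* Under (i), choose $j$ with $(U,V)\in\mathcal K_j$ and repeat the list of Theorem 6. By (2), the error grows by at most a fixed factor within each period. Conversely, every solution gives a constant sequence satisfying (5), so (ii) implies uniqueness. □

Theorem 4 of Song and Song (2023) requires $\|Q^{-1}R\|+\|Q^{-1}B\|<1$. In Corollary 7, even the underlying linear splitting may be divergent. We now remove the dependence of the parameters on the matrices.

**Theorem 8** *Let $\psi(k)\ge0$ satisfy $\psi(k)/k\to0$. There is a sequence of rational triples $(\alpha_k,\beta_k,\gamma_k)$, depending only on $\psi$, with the following property. For every $n$, every regular pair $(A,B)$ and every splitting $A=Q-R$, there is a constant $\Gamma=\Gamma(A,B,Q,\psi)$ such that the TRS method (5) satisfies*

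$$\|x^k-x^*\|\le\Gamma\exp(-\psi(k))\,e_0\qquad(k\ge0)$$

*for all $b$ and all initial vectors.*

*Proof* Let $M_j\ge1$ bound the growth of $e_k$ on $\mathcal K_j$ during one pass through the $j$th list of Theorem 6. Put $\bar m_j=\max_{i\le j}m_i$.

Choose $0=k_1<k_2<\cdots$ so that $k_{j+1}-k_j$ is a multiple of $m_j$, $k_{j+1}\ge2k_j$, and

$$\psi(k)+\ln(2M_j)\le\frac{k\ln2}{2\bar m_j}\qquad(k\ge k_j,\ j\ge2).$$

Between $k_j$ and $k_{j+1}$, repeat the $j$th list.

Let $(U,V)\in\mathcal K_i$, and let $k_j\le k<k_{j+1}$ with $j>i$. Since $k-k_i\ge k/2$, at least $k/(2\bar m_j)-1$ complete passes occur between $k_i$ and $k$. Each halves the error. Hence

$$e_k\le2M_j\,2^{-k/(2\bar m_j)}e_{k_i}\le\exp(-\psi(k))\,e_{k_i}.$$

By (2), the first $k_{i+1}$ steps increase the error by at most a factor independent of $b$ and the initial vectors. □

**Corollary 9** *Let $M$ be a P-matrix. Apply (5) with the parameters of Theorem 8 and $A=M+I$, $B=M-I$, $Q=I$. For all $b$ and all initial vectors, $|x^k|-x^k$ converges to the solution of the LCP*

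$$z\ge0,\qquad Mz+b\ge0,\qquad z^\top(Mz+b)=0.$$

*Proof* Each $\det(A-BS)$ is $2^n$ times a principal minor of $M$, the empty minor being $1$. So $(A,B)$ is regular. Equation (1) reads $|x|+x=M(|x|-x)+b$, which is the LCP for $z=|x|-x$. □

Each step of this iteration uses one product with $M$ and no linear solve, transpose or inner product.

We turn to the RP method, which has no third vector for the construction of Lemma 5. Now $Q=A$. Put $C=A^{-1}B$, $c=A^{-1}b$, $y^*=|x^*|$ and

$$e(x,y)=\|x-x^*\|+\|y-y^*\|.$$

If $(I,C)\in\mathcal K_j$, then $\|C\|\le j$. Define the half-steps

$$X_a(x,y)=(ax+(1-a)(Cy+c),\,y),\qquad Y_a(x,y)=(x,\,ay+(1-a)|x|).$$

An RP step is $Y_{1-\tau}X_{1-\omega}$. Moreover, $X_aX_{a'}=X_{aa'}$ and $Y_aY_{a'}=Y_{aa'}$. A *word* is a finite composition of half-steps with positive indices. Below, $N_h$ is the damped Newton map of $F$, whose cells are the open orthants.

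**Lemma 10** *Given $j$, $h\in(0,1)$ and $r,\varrho,\varepsilon>0$, there is a word with the following property. Let $(I,C)\in\mathcal K_j$, let $c$ be arbitrary, and let $e(x,y)\le r$ and $\min_i|x_i|\ge\varrho$. Then the first component of the output is within $\varepsilon$ of $N_h(x)$. After every half-step, the error is at most $4j^2\|x-x^*\|+\varepsilon$.*

*Proof* In the orthant where $|x|=Sx$, put

$$T=CS,\qquad G=I-T,\qquad v=Gx-c,\qquad w=Sy-x.$$

Then $v=F(x)$ and $Cy+c-x=Tw-v$. While $x$ remains in this orthant, $X_{\exp(-t)}$ and $Y_{\exp(t)}$ act on $(v,w)$ as $\exp(tZ_1(T))$ and $\exp(tZ_2(T))$, where

$$Z_1(\lambda)=\begin{bmatrix}\lambda-1&\lambda(1-\lambda)\\1&-\lambda\end{bmatrix},\qquad Z_2(\lambda)=\begin{bmatrix}0&0\\0&1\end{bmatrix}.$$

Here we used $Z_1^2=-Z_1$.

Call a real $2\times2$ matrix polynomial $Z$ *traceable* if, for every real $t$ and every $\eta>0$, some finite product of exponentials of real multiples of $Z_1$ and $Z_2$ has the following two properties for all $\|T\|\le j$:

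- the product is within $\eta$ of $\exp(tZ(T))$;
- every partial product is within $\eta$ of $\exp(t'Z(T))$ for some $t'$ between $0$ and $t$.

The traceable polynomials form a Lie algebra. To see this, use the product formulas

$$\big(\exp(tZ/l)\exp(tZ'/l)\big)^l\to\exp(t(Z+Z')),$$

$$\big(\exp(\delta Z)\exp(\delta Z')\exp(-\delta Z)\exp(-\delta Z')\big)^l\to\exp(t[Z,Z']),\qquad\delta=\sqrt{t/l}.$$

In the second formula $t>0$; for negative times exchange $Z$ and $Z'$. All partial products are within $O(l^{-1/2})$ of the limiting curve, uniformly for $\|T\|\le j$. After fixing a large $l$, replace each factor by a sufficiently accurate product from the definition.

This Lie algebra contains $Z_1$ and $Z_2$, and therefore

$$E=\tfrac12\big([Z_2,Z_1]+[Z_2,[Z_2,Z_1]]\big)=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad Z_0=Z_1-[Z_2,[Z_2,Z_1]]=\begin{bmatrix}\lambda-1&0\\0&-\lambda\end{bmatrix}.$$

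For a scalar polynomial $p$ we have $[Z_0,pE]=(1-2\lambda)pE$. Hence $pE$ is traceable for every real polynomial $p$.

The required word has three parts. First apply $Y_a$ with small $a>0$. Since $\|w\|\le r$, this makes $w$ uniformly small.

Next, take $\pi$ from Lemma 2 and trace $-\pi(1-\lambda)E$ up to time $1$. The ideal curve keeps $v$, and hence $x$, fixed. At time $t'$ it has added $-t'\pi(G)v$ to $w$. Since $\|G^{-1}\|\le j$, a sufficiently accurate product moves $x$ by less than $\varrho$ at every stage. By induction, the linear description remains valid throughout. At the end, $w$ is as close to $-G^{-1}v$ as we wish.

Finally apply $X_{1-h}$. Up to an arbitrarily small error, it changes $x$ by

$$h(-TG^{-1}v-v)=-hG^{-1}v,$$

which is the damped Newton step.

Since $\|G^{-1}v\|\le j^2\|x-x^*\|$, each of the two components of the state remains within $(1+j^2)\|x-x^*\|$ of its exact value, up to an arbitrarily small error. All approximations are uniform in the data. □

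**Lemma 11** *Given $j$ and $r,\varepsilon>0$, there is a finite list of RP steps with parameters in $(0,3)\setminus\{1\}$ and the following property. For every $(I,C)\in\mathcal K_j$ and every $c$, and for all $(x,y)$ with $e(x,y)\le r$ outside a set of measure at most $\varepsilon$, the final error is at most $\varepsilon$ and all intermediate errors are at most $12j^5e(x,y)+\varepsilon$.*

*Proof* Let $0<\eta\le1/(9j^3)$, and choose a positive integer $t$ with $8j^4r\exp(-t)\le\eta$. Apply Lemma 3(ii) to $F(x^*+\cdot)$, with residual bound $jr$. Outside a set of $x$ of measure at most $\eta$, the Newton iterates $z_0=x,z_1,\dots,z_{tl}$ stay at distance at least $\varrho$ from the coordinate hyperplanes, and

$$\|z_k-x^*\|\le j^2(1-h)^k\|x-x^*\|+j\eta.$$

Take the word of Lemma 10 with radius $4j^4r+1$, margin $\varrho/2$ and tolerance $\eta'=\min(\eta,\varrho/2)/(tl)$. Repeat it $tl$ times.

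The map $N_h$ is nonexpansive within each orthant. By induction, the first component after $k$ repetitions is within $k\eta'$ of $z_k$, and the errors during the next repetition are at most

$$4j^4(1-h)^ke(x,y)+9j^3\eta.$$

These bounds also keep the hypotheses of Lemma 10 in force. The final error is at most $10j^3\eta$. The exceptional pairs $(x,y)$ have measure at most a constant, depending on $j$ and $r$, times $\eta$.

It remains to adjust the parameters. Omit half-steps with index $1$. Split each index greater than $1$ into factors in $(1,2)$. The new intermediate states lie on segments between old ones, so the error bounds persist. For $1<a<2$, write

$$X_a=X_{-a}X_{-1},\qquad Y_a=Y_{-a}Y_{-1}.$$

The reflections $X_{-1}$ and $Y_{-1}$ multiply the error by at most $3j$. All indices now belong to $(-2,1)\setminus\{0\}$.

Each half-step is an RP step whose other parameter is zero. Replace these zeros by a sufficiently small positive number. This changes all states arbitrarily little, uniformly on $\mathcal K_j$ and $e(x,y)\le r$. Taking $\eta$ small completes the proof. □

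**Theorem 12** *There are sequences $\omega_k,\tau_k\in(0,3)$ such that, for every $n$, every regular pair $(A,B)$ and every $b$, the RP method (6) satisfies*

$$(x^k,y^k)\to(x^*,|x^*|)$$

*for almost every $(x^0,y^0)\in R^{2n}$.*

*Proof* We concatenate lists from Lemma 11. An RP step with $\omega,\tau\ne1$ is a homeomorphism. By Fubini's theorem, it multiplies measure by $|(1-\omega)(1-\tau)|^n$.

Suppose the first $j-1$ lists have been chosen. Uniformly for $(I,C)\in\mathcal K_j$ and all $c$, their composition multiplies errors by at most some $\Lambda_j$, and measures by at least some $\sigma_j\in(0,1]$. Choose the $j$th list by Lemma 11 with

$$r=j\Lambda_j,\qquad\varepsilon=2^{-j}\sigma_j.$$

Fix a regular pair, a right-hand side and a bounded set of initial vectors. For all large $j$, the initial vectors in this set that lead to the exceptional set of the $j$th list have measure at most $2^{-j}$. By the Borel–Cantelli lemma, almost every initial vector leads to only finitely many exceptional sets.

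For such a vector and large $j$, the error after list $j$ is at most $2^{-j}$. All errors during list $j+1$ are then at most $12(j+1)^52^{-j}+2^{-j-1}$, which tends to zero. □

Compared with Theorem 5 of Song and Song (2023), the condition $\|A^{-1}B\|<1$ has been replaced by regularity. The price is that the parameters vary and a null set of initial vectors is excluded.

## 5 Examples

The first example shows that constant RP parameters do not cover all regular pairs.

**Example 1** Let $P$ be the cyclic permutation matrix of order $3$, and put

$$A=7I+2P,\qquad B=6I-2P.$$

Each column of $A-BS$ comes from $I+4P$ or from $13I$. Its determinant is therefore $13^3$, $13^2$, $13$ or $65$, and the pair is regular.

Choose $b$ so that $x^*>0$. With $\zeta=(-1+\mathrm i\sqrt3)/2$, the matrix $I-C$ has the eigenvalue

$$\frac{1+4\zeta}{7+2\zeta}=\frac{\mathrm i}{\sqrt3}.$$

Near the solution, the RP method with constant real parameters is a linear iteration for the error. Two of its eigenvalues satisfy

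$$z_1z_2=(1-\omega)(1-\tau),\qquad z_1+z_2=1+z_1z_2-\mathrm i\,\omega\tau/\sqrt3.$$

Suppose both lie in the open unit disc. Their product is real, so $z_1=r_1\exp(\mathrm i\phi)$ and $z_2=r_2\exp(-\mathrm i\phi)$ with $r_1,r_2\in(-1,1)$. Then

$$\operatorname{Re}(z_1+z_2)\le|r_1+r_2|<1+r_1r_2,$$

a contradiction. Thus no constant $(\omega,\tau)$ makes the solution asymptotically stable, while Theorem 12 applies.

The second example shows that Theorem 8 fails for one-step methods and that its rate cannot be made linear.

**Example 2** Let $A=\operatorname{diag}(1,1,2)$, $B=\operatorname{diag}(0,0,1)$ and $b=0$. For complex $\lambda\ne0$, let $Q^{-1}=\operatorname{diag}(G_\lambda,1)$, where $G_\lambda$ is multiplication by $\lambda$ on $R^2=\mathbb C$. Start (5) with three copies of $(1,0,0)^\top$. The first two components of $x^k$ represent $p_k(\lambda)$, where $p_k$ is a polynomial of degree at most $k$ and $p_k(0)=1$.

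If $\beta_k=\gamma_k=0$ for all $k$, then

$$|p_k(\mathrm i)|=\prod_{l<k}|1-\mathrm i\alpha_l|\ge1.$$

So for $\lambda=\mathrm i$ no one-step parameters give convergence.

Now suppose that one parameter sequence in (5) gives R-linear convergence for every $\lambda\ne0$. By Baire's theorem, the $p_k$ are uniformly bounded on some disc. Cauchy's estimates then show that $k^{-1}\ln|p_k|$, $k\ge1$, is uniformly bounded above on the unit circle. Jensen's formula and Fatou's lemma yield

$$0\le\limsup_{k\to\infty}\int_{|\lambda|=1}\frac{\ln|p_k(\lambda)|}{k}\,|d\lambda|\le\int_{|\lambda|=1}\limsup_{k\to\infty}\frac{\ln|p_k(\lambda)|}{k}\,|d\lambda|<0.$$

This contradiction rules out universal linear convergence, even with a factor depending on the problem.

## 6 Conclusions

Unique solvability for all right-hand sides is the exact condition under which scalar three-step relaxation can make a splitting method globally convergent for all $b$. The splitting is arbitrary, and the parameters can be fixed before the problem is known. The RP method has a universal parameter sequence as well, for almost all initial vectors.

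These results do not give a practical tuning rule. For a given rational list, the inequality in Theorem 6 is decidable by real quantifier elimination, so suitable lists can be found by exhaustive search. However, we have no useful bound on their length, on the constant $\Gamma$, or on the amplification of rounding errors.

We also do not know whether the exceptional set in Theorem 12 can be removed. In particular, that theorem does not guarantee convergence from the customary zero initial vectors, whereas Theorem 8 does.
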